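\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mcO}{\mathcal{O}}

\title{A Short Proof of the Phase Transition\\ for Covert Cycle Stealing with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that Willie's jobs form a stable M/M/1 queue with service rate $\mu_1$. Whenever one of his busy periods ends, Alice slips in, with a small probability, one job of her own, which is exponential with rate $\mu_2$. How many jobs can she insert over $n$ busy periods before Willie notices? Jiang, Nain and Towsley showed that the expected number is of order $\sqrt n$ if $\mu_1<2\mu_2$, $\sqrt{n/\log n}$ if $\mu_1=2\mu_2$, and $n^{\mu_2/\mu_1}$ if $\mu_1>2\mu_2$. We give a short, self-contained proof. The likelihood ratio may have infinite variance, but its reciprocal is bounded. The Cauchy--Schwarz and Chebyshev inequalities, applied to the reciprocal, reduce both achievability and converse to one elementary integral. The proof also gives bounds for finite $n$.
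\end{abstract}

{\bf keywords: Cycle stealing; Covert queueing; Second moment method.}

\section{Introduction}
\label{sec:intro}

This paper revisits a problem posed by Jiang, Nain and Towsley \cite{JNT}. Willie sends a Poisson stream of jobs to a first-in first-out (FIFO) server and records when they arrive and depart. Alice wants the same server to process her jobs. Some of these will delay Willie, and he can test his records for such delays. How many jobs can she insert while keeping his best test nearly useless?

The main result of \cite{JNT} answers this question when the queue is stable, service times are exponential with rates $\mu_1$ (Willie) and $\mu_2$ (Alice), and Alice inserts one job with probability $q$ after each of Willie's busy periods. Over $n$ busy periods her covert throughput is of order $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\mu_2/\mu_1}$, according as $\mu_1$ is less than, equal to or greater than $2\mu_2$.

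The difficulty is that the likelihood ratio $Z$ of a busy period has infinite variance under the null hypothesis when $\mu_1\ge 2\mu_2$, so the usual second moment bound says nothing. Our proof exchanges the roles of the two hypotheses. Since Alice does nothing with probability $1-q$, we have $Z\ge 1-q$, and so $1/Z$ is bounded. Let $\chi$ be the variance of $1/Z$ when Alice is present. If $n\chi$ is small, every test fails, by the Cauchy--Schwarz inequality. If $n\chi$ is large, the sample mean of $1/Z$ exposes Alice, by Chebyshev's inequality. For $q\le 1/2$, one change of variable shows that $\chi$ is within constant factors of
\[
q^2\int_0^1\frac{du}{q+u^{r-1}},\qquad r:=\frac{\mu_1}{\mu_2}.
\]
The three regimes are the three ways this integral can behave as $q\to0$.

Section \ref{sec:related} compares this argument with earlier work. Sections \ref{sec:model} and \ref{sec:IEBP} describe the model and Alice's policy, and Section \ref{sec:main} states the results. Two lemmas are proved in Section \ref{sec:prelim} and combined in Section \ref{sec:proof}. Section \ref{sec:II} carries the proof over to a second policy, and Section \ref{sec:conclusion} concludes. The likelihood ratio is derived in the appendix. No result of \cite{JNT} is assumed.

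As for notation, $a\asymp b$ means that $a/b$ lies between two positive constants that depend only on the arrival and service rates. We write $*$ for convolution and $x^+$ for $\max(x,0)$.

\section{Related work}
\label{sec:related}

The model, the phase transition and the formula for $Z$ are due to \cite{JNT}, whose proof is the only earlier one we know of. There, a second moment bound under the null hypothesis gives achievability for $r<2$. The remaining statements go through the Hellinger distance. It is expanded separately for $r<1$, $r=2$ and $r>2$, and four further lemmas control the integration of the expansions over the idle period. The converse is then proved regime by regime with a second statistic, using a stochastic comparison for $1\le r<2$. This occupies Sections 6, 7 and 9 and Appendices C--G of that paper. Lemmas \ref{lem:test} and \ref{lem:chi} and Section \ref{sec:proof} below replace all of it. We do not recover the leading constants of the Hellinger expansions, which the theorem does not involve.

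The covertness criterion comes from covert communication, where Bash, Goeckel and Towsley \cite{BGT} established a square root law for Gaussian channels. Yardi and Bodas \cite{YB} and Sahithi, Yardi and Ravi \cite{SYR} study a different queueing model, with Poisson insertions and one summary statistic per busy period. The square root laws of \cite{SYR} are proved with Pinsker's and Chebyshev's inequalities and a quadratic expansion of relative entropy.

Statistically, Willie is detecting a sparse mixture. The usual tools for heavy-tailed likelihood ratios are truncation \cite{Ingster} and the Hellinger distance. With the latter, Cai and Wu \cite{CW} find the critical exponent of the mixing weight for general mixtures. An exponent does not, however, determine the logarithmic factor or the behavior at the critical scale. Battey, McCullagh and Xiang \cite{BMX} treat mixtures with infinite Fisher information through stable limit laws. The Fisher information about the weight of an exponential mixture was already studied by Hill \cite{Hill}.

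The ingredients of Lemma \ref{lem:test} are standard. Its lower bound is the textbook $\chi^2$ bound \cite[Chapter 2]{Tsybakov} with the hypotheses exchanged. Divergences of $\chi^2$ type with a mixture in the denominator appear in Le Cam \cite{LeCam} and Gy\"orfi and Vajda \cite{GV}, and our detector is close to a test of Suresh \cite{Suresh} built on the symmetric version. Our contribution is to notice that the reversed $\chi^2$ divergence settles both halves of the theorem of \cite{JNT}, and to reduce it to a single integral.

\section{Model and Background}
\label{sec:model}

We work with the exponential case of the model in \cite{JNT}:
\begin{enumerate}
\item Willie's arrivals form a Poisson process of rate $\lambda$, with $0<\lambda<\mu_1$;
\item service times have density $g_i(x)=\mu_ie^{-\mu_ix}$, with $i=1$ for Willie and $i=2$ for Alice, and are independent of one another and of the arrivals;
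\item the server is initially empty and works in FIFO order without preemption;
\item Willie knows the parameters and sees the arrival and departure times $A_i$, $D_i$ of his own jobs only.
\end{enumerate}
With $D_0=0$, the \emph{reconstructed service time} of Willie's $i$-th job is $D_i-\max(A_i,D_{i-1})$. A \emph{Willie busy period} (W-BP) is a maximal interval during which at least one of his jobs is in the system. He observes all his arrivals and departures in the first $n$ W-BPs.

Willie tests $H_0$ (Alice is absent) against $H_1$ (Alice is present). We write $\E_i$ and $\Var_i$ for mean and variance under $H_i$. The error of a test is $P_E=P_{FA}+P_{MD}$, the sum of its false alarm and missed detection probabilities. Let $P_E^\star\in[0,1]$ be the infimum of $P_E$ over all tests, including randomized ones. Alice \emph{can be covert} at a given order of throughput if, for every $\epsilon>0$, she can attain that order with
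\[
\liminf_{n\to\infty}P_E^\star\ge1-\epsilon .
\]

\section{Insert-at-End-of-Busy-Period Policy}
\label{sec:IEBP}

Under the \emph{Insert-at-End-of-Busy-Period} (IEBP) policy, Alice tosses an independent coin whenever a W-BP ends and inserts one job with probability $q=q(n)$. Time $0$ counts as the end of a W-BP, so that the first W-BP is distributed like the others, as in \cite{JNT}. Her throughput, the expected number of jobs inserted, is
\[
T(n)=nq.
\]

Let $Y_j$ be the reconstructed service time of the job that opens the $j$-th W-BP, and let $V_j$ be the time from the end of the previous W-BP to that job's arrival. We drop the index for a generic W-BP. The next lemma says that these pairs carry all of Willie's evidence. It corresponds to Lemmas 4.1 and B.1 of \cite{JNT} and is proved in Appendix \ref{app:LR}.

\begin{lemma}[Likelihood ratio]
\label{lem:LR}
The pairs $(Y_j,V_j)$ are independent and identically distributed (iid) under each hypothesis. Under $H_0$, $Y$ and $V$ are independent exponentials with rates $\mu_1$ and $\lambda$. The likelihood ratio of $H_1$ to $H_0$ for Willie's entire observation is $\prod_{j=1}^nZ_j$, where $Z_j$ is the likelihood ratio of $(Y_j,V_j)$, given by
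\begin{equation}
\label{eq:Z}
Z=1+qB(L-1),\qquad B:=e^{-\mu_2V},\qquad L:=\mu_2\int_0^Ye^{(\mu_1-\mu_2)x}\,dx .
\end{equation}
\end{lemma}

\section{Main Results}
\label{sec:main}

For $n\ge2$ define the critical throughput
\[
\tau(n):=\begin{cases}
\sqrt n, & \text{if }\mu_1<2\mu_2,\\
\sqrt{n/\log n}, & \text{if }\mu_1=2\mu_2,\\
n^{\mu_2/\mu_1}, & \text{if }\mu_1>2\mu_2.
\end{cases}
\]
The following proposition is proved in Section \ref{sec:proof}.

\begin{proposition}[Two-sided bound on Willie's error]
\label{prop:main}
In the model of Section \ref{sec:model}, let Alice use the IEBP policy. There is a constant $C=C(\lambda,\mu_1,\mu_2)$ such that, for all $n\ge2$ and $0<q\le1/2$,
\begin{equation}
\label{eq:main}
1-C\sqrt{\frac{T(n)}{\tau(n)}}\;\le\;P_E^\star\;\le\;C\,\frac{\tau(n)}{T(n)} .
\end{equation}
\end{proposition}

It contains the main result of Jiang, Nain and Towsley.

\begin{corollary}[Phase transition {\cite[Proposition 5.4]{JNT}}]
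\label{cor:main}
In the same setting, let $q\to0$ as $n\to\infty$.
\begin{enumerate}
\item If $T(n)=\mcO(\tau(n))$, Alice can be covert: for every $\epsilon>0$ there is a constant $\delta\in(0,1]$ such that inserting with probability $\delta q$ gives $\liminf_nP_E^\star\ge1-\epsilon$.
\item If $T(n)=\omega(\tau(n))$, then $P_E^\star\to0$, so she cannot be covert.
\end{enumerate}
\end{corollary}

\begin{proof}
Eventually $q\le1/2$, and $P_E^\star=1$ when $q=0$. If $nq\le M\tau(n)$ for large $n$, the lower bound in \eqref{eq:main}, applied to $\delta q$, gives $\liminf_nP_E^\star\ge1-C\sqrt{\delta M}$. This proves the first part. The upper bound gives the second.
\end{proof}

The same factor $\delta$ is used in the proofs of \cite{JNT}. It cannot be omitted, because by \eqref{eq:main} Willie's error is small when $T(n)$ is a large constant multiple of $\tau(n)$.

\section{Preliminary results}
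\label{sec:prelim}

Throughout this section $0<q\le1/2$. Define
\[
\chi:=\E_0\left[\frac{(Z-1)^2}{Z}\right],
\]
which is positive because $L$ is not constant. The first lemma shows that $n\chi$ decides whether Alice is detected. The second finds the order of $\chi$.

\begin{lemma}[Covert/non-covert criterion]
\label{lem:test}
For every $n\ge1$,
\[
1-\sqrt{e^{n\chi}-1}\;\le\;P_E^\star\;\le\;\frac{12}{n\chi}.
\]
\end{lemma}

\begin{proof}
Let $R:=1/Z$, the likelihood ratio of $H_0$ to $H_1$. By \eqref{eq:Z}, $Z\ge1-q$, so $0<R\le2$. Changing measure gives
\begin{align*}
\E_1[R]&=1, & \Var_1(R)&=\E_0[Z(R-1)^2]=\chi,\\
\E_0[R]&=\E_1[R^2]=1+\chi, & \Var_0(R)&\le\E_0[(R-1)^2]=\E_1[R(R-1)^2]\le2\chi .
\end{align*}

Take any test, and let $\psi\in[0,1]$ be the probability that it accuses Alice, given the observation. By Lemma \ref{lem:LR} and the Cauchy--Schwarz inequality,
\[
1-P_E=\E_1[\psi]-\E_0[\psi]=\E_1\Big[\psi\Big(1-\prod_{j=1}^nR_j\Big)\Big]
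\le\sqrt{\Var_1\Big(\prod_{j=1}^nR_j\Big)}=\sqrt{(1+\chi)^n-1}.
\]
Since $1+\chi\le e^\chi$, this proves the lower bound.

For the upper bound, let Willie accuse Alice when $\frac1n\sum_{j=1}^nR_j<1+\chi/2$. The threshold is at distance $\chi/2$ from both means, so Chebyshev's inequality gives
\[
P_{FA}+P_{MD}\le\frac{2\chi/n}{(\chi/2)^2}+\frac{\chi/n}{(\chi/2)^2}=\frac{12}{n\chi}. \qedhere
\]
\end{proof}

\begin{lemma}[Order of $\chi$]
\label{lem:chi}
With $r=\mu_1/\mu_2$, uniformly in $0<q\le1/2$,
\[
\chi\asymp q^2I(q),\qquad\text{where}\quad I(q):=\int_0^1\frac{du}{q+u^{r-1}} .
\]
\end{lemma}

\begin{proof}
We first remove the idle period. Since $0<B\le1$ and $q\le1/2$, \eqref{eq:Z} gives
\[
\tfrac12B(1+qL)\le Z\le1+qL .
\]
As $B$ and $L$ are independent under $H_0$, it follows that
\begin{equation}
\label{eq:K}
\E_0[B^2]\,K(q)\le\frac{\chi}{q^2}\le2K(q),\qquad\text{where}\quad K(q):=\E_0\left[\frac{(L-1)^2}{1+qL}\right].
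\end{equation}
Here $\E_0[B^2]=\lambda/(\lambda+2\mu_2)$ is a constant, so it remains to show that $K(q)\asymp I(q)$.

\smallskip
\noindent\emph{Case $r<2$.} We have $L\le\mu_2Ye^{(\mu_1-\mu_2)^+Y}$ and $2(\mu_1-\mu_2)^+<\mu_1$, so $K(0)<\infty$. Also $I(0)=1/(2-r)<\infty$. Both functions are decreasing and positive at $q=1$. Hence $K(q)\asymp1\asymp I(q)$.

\smallskip
\noindent\emph{Case $r\ge2$.} Under $H_0$, the variable $U:=e^{-\mu_2Y}$ has density $ru^{r-1}$ on $(0,1)$, and $L=(U^{1-r}-1)/(r-1)$. Substituting,
\[
K(q)=\frac{r}{r-1}\int_0^1\frac{(1-ru^{r-1})^2}{q+(r-1-q)u^{r-1}}\,du
\;\asymp\;\int_0^1\frac{(1-ru^{r-1})^2}{q+u^{r-1}}\,du,
\]
because $1/2\le r-1-q\le r$. The numerator is at most $r^2$ on $[0,1]$, and at least $1/4$ on $[0,\frac1{2r}]$, where $ru^{r-1}\le ru\le1/2$. Since $1/(q+u^{r-1})$ decreases in $u$, that subinterval carries at least a fraction $\frac1{2r}$ of $I(q)$. The last integral therefore lies between $I(q)/(8r)$ and $r^2I(q)$.
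\end{proof}

\section{Proof of Proposition \ref{prop:main}}
\label{sec:proof}

Let $q_n:=\tau(n)/n$ be the critical insertion probability, and set $a_n:=nq_n^2I(q_n)$. Then
\[
a_n=\begin{cases}
I(n^{-1/2}), & \text{if }r<2,\\[4pt]
\dfrac{\log\big(1+\sqrt{n\log n}\big)}{\log n}, & \text{if }r=2,\\[10pt]
\displaystyle\int_0^{n^{1/r}}\frac{dx}{1+x^{r-1}}, & \text{if }r>2.
\end{cases}
\]
The second line uses $I(q)=\log(1+1/q)$, and the third uses the substitution $u=n^{-1/r}x$. In each case $a_n$ is positive and has a finite positive limit, so $a_n\asymp1$.

Put $s:=T(n)/\tau(n)=q/q_n$. By Lemma \ref{lem:chi},
\[
n\chi\asymp nq^2I(q)=a_n\,s\,\frac{qI(q)}{q_nI(q_n)} .
\]
The function $qI(q)=\int_0^1q/(q+u^{r-1})\,du$ increases with $q$. So there are positive constants $c_1,c_2$ such that $n\chi\le c_1s$ when $s\le1$, and $n\chi\ge c_2s$ when $s\ge1$. Lemma \ref{lem:test} and the convexity of the exponential now give
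\[
P_E^\star\ge1-\sqrt{(e^{c_1}-1)s}\quad\text{if }s\le1,
\qquad\qquad
P_E^\star\le\frac{12}{c_2s}\quad\text{if }s\ge1.
\]
Take $C=\max\{1,\sqrt{e^{c_1}-1},12/c_2\}$. The lower bound in \eqref{eq:main} for $s>1$ and the upper bound for $s<1$ hold because $0\le P_E^\star\le1$. \qed

\begin{remark}[Fisher information]
Since $\partial_q\log Z=(Z-1)/(qZ)$, we have $\chi/q^2=\E_1[(\partial_q\log Z)^2]$. This is the Fisher information of one W-BP at the value of $q$ that Alice actually uses. Remark 2 of \cite{JNT} speculates that the phase transition reflects the infinite Fisher information at $q=0$. The two lemmas confirm this: the rate at which the information grows as $q\to0$ determines $\tau(n)$.
\end{remark}

\section{Insert-at-Idle policy}
\label{sec:II}

Under the \emph{Insert-at-Idle} (II) policy, Alice also tosses her coin when one of her own jobs leaves the server empty. After an unsuccessful toss she waits for the end of the next W-BP. Section 10 of \cite{JNT} computes the likelihood ratio and states that the phase transition persists, but omits the lengthy proof. Our argument needs only one change.

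\begin{proposition}
In the model of Section \ref{sec:model}, Proposition \ref{prop:main} and Corollary \ref{cor:main} also hold for the II policy, with $T(n)$ the expected number of jobs inserted under that policy.
\end{proposition}

\begin{proof}
Until Willie's next arrival, a run of Alice jobs starts with probability $q$ and ends at rate $(1-q)\mu_2$. The job in service always has an exponential residual time with rate $\mu_2$. The proof of Lemma \ref{lem:LR} therefore applies with $B=e^{-(1-q)\mu_2V}$. We still have $0<B\le1$ and $\E_0[B^2]\ge\lambda/(\lambda+2\mu_2)$, and $B$ is independent of $L$ under $H_0$. Nothing else about $B$ was used, so \eqref{eq:main} holds with $nq$ in place of $T(n)$. Finally, $nq\le T(n)\le n(q+q^2+\cdots)\le2nq$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

We have derived the phase transition of \cite{JNT} from the first two moments of the reciprocal likelihood ratio. The proof of Lemma \ref{lem:test} uses only the independence of the busy periods and the bound $Z\ge1-q$, neither of which depends on exponential service times. It may therefore help with the conjecture in \cite{JNT} that the transition extends to other service distributions, where the remaining task is to estimate $\chi$. Policies that also insert jobs during Willie's busy periods are not covered here.

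\appendix

\section{Appendix: Proof of Lemma \ref{lem:LR}}
\label{app:LR}

Call the interval between the ends of two consecutive W-BPs a \emph{cycle}. Cycles are almost surely finite because $\lambda<\mu_1$. When a W-BP ends the server is empty, since any Alice job was served ahead of Willie's. By the strong Markov property of the Poisson process and the independence of service times and coin tosses, the cycles are iid under each hypothesis. It suffices to treat one of them.

Willie's record of a cycle is equivalent to $(Y,V,\Gamma)$, where $\Gamma$ lists the arrival times, measured from the start of the W-BP, and the reconstructed service times of his jobs after the first. Those reconstructed service times are the true ones. Thus $\Gamma$ is a fixed function of $Y$ and of the later arrivals and their service times. These later variables are independent of $(Y,V)$ and have the same law under both hypotheses. So the conditional law of $\Gamma$ given $(Y,V)$ does not depend on the hypothesis, and the likelihood ratio of the cycle equals that of $(Y,V)$.

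Under both hypotheses $V$ is exponential with rate $\lambda$. Given $V=v$, the density of $Y$ under $H_0$ is $g_1$. Under $H_1$, Willie's first job finds an Alice job in service with probability $qe^{-\mu_2v}$. By memorylessness, it then waits for a time with density $g_2$ before its own service begins. The conditional density of $Y$ under $H_1$ is therefore
\[
(1-qe^{-\mu_2v})\,g_1(y)+qe^{-\mu_2v}\,(g_1*g_2)(y).
\]
Since $(g_1*g_2)(y)=g_1(y)\,\mu_2\int_0^ye^{(\mu_1-\mu_2)x}\,dx$, dividing by $g_1(y)$ gives \eqref{eq:Z}. \qed

\end{document}
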